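# Deterministic Query Lower Bounds for Metric MIN-BISECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how much of the randomized approximation scheme for Metric MIN-BISECTION survives when the algorithm is deterministic and reads only part of the metric. For every fixed integer $h\ge2$ and every fixed factor strictly between $2h+\frac12$ and $2h+\frac52$, estimating the optimum on $n$ points takes $\Theta(n^{1+1/h})$ distance queries. Fixed factors below $9/2$ take $\Theta(n^2)$ queries. For constructing a bisection, ratio $7/4+\epsilon$ needs only $O(n/\epsilon)$ queries, while every fixed ratio below $5/3$ needs $\Omega(n^2)$. The constant $7/4$ is optimal for deterministic algorithms which hold $o(n)$ points at a time and make a bounded number of passes.

## 1 Introduction

Metric MIN-BISECTION asks to split a metric space $(V,d)$ with an even number $n$ of points into halves $A,B$ minimizing $\mathrm{COST}(A,B)=\sum_{a\in A,b\in B}d(a,b)$. We write OPT for the minimum and $W=\sum_{u,v\in V}d(u,v)$. Fernandez de la Vega, Karpinski and Kenyon [FKK02] proved that $\mathrm{OPT}=\Theta(W)$ and gave a randomized approximation scheme which reads all the distances.

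With randomness, most of this reading can be avoided. Sampling methods in the line of [I99] and [EM18] preserve all cuts up to $\epsilon W$ using nearly linearly many distance queries. Here we ask what remains possible when both the randomness and the complete input are given up. A *query* reveals one distance, and may depend on earlier answers. An *$\alpha$-estimator* outputs a number between OPT and $\alpha\,\mathrm{OPT}$ on every metric.

**Theorem 1.** *Fix an integer $h\ge2$ and $\epsilon>0$.*

1. *Every deterministic $(2h+\frac12-\epsilon)$-estimator makes $\Omega(n^{1+1/(h-1)})$ queries, even if all distances lie in $\{1,\dots,2h+1\}$.*
2. *There is a deterministic polynomial time $(2h+\frac12+\epsilon)$-estimator which makes $O(n^{1+1/h})$ nonadaptive queries.*

This determines the query complexity up to a constant for every fixed factor other than the break points $9/2,13/2,17/2,\dots$. Constructing a good bisection turns out to be much easier than estimating its cost.

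**Theorem 2.** *Let $0<\epsilon<1$ and $n\ge C/\epsilon$, where $C$ is an absolute constant. A deterministic one-pass algorithm which holds $O(1/\epsilon)$ points and makes $O(n/\epsilon)$ queries finds a bisection of cost at most*
$$\min\{(7/4+\epsilon)\,\mathrm{OPT},\ (3/8+\epsilon)\,W\}.$$
*The constant $3/8$ is optimal among deterministic algorithms with $o(n^2)$ queries. The constant $7/4$ is optimal among deterministic algorithms which make $p$ passes, hold at most $s$ points and query only held points, whenever $ps=o(n)$.*

The closest earlier work concerns two other problems. Barhum, Goldreich and Shraibman [BGS07] estimate the average distance from a fixed sparse set of pairs. For the metric 1-median, ratio $2h$ is possible with $O(n^{1+1/h})$ deterministic queries [W14], [C17], and Chang [C17] proved this trade-off optimal. From this line of work we take the routing of paths one coordinate at a time, and Chang's adversary which retires vertices of large degree. Halving a set along a matching is a familiar device of discrepancy theory [MWW93]. Randomized query lower bounds for graph bisection appear in [GHP26], and randomized streaming algorithms for metric MAX-CUT in [JPW25]. We know of no earlier deterministic trade-off for Metric MIN-BISECTION.

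The main new difficulty is in part 1 of Theorem 1. A 1-median adversary needs one metric in which the chosen point is bad. We need two metrics which give the same answers. In the second one, almost all distances across a fixed bisection must be only a third of the smallest answer allowed for such a pair. An adaptive algorithm can try to exclude these shortcuts by combining long answers with the triangle inequality. We truncate the answers at a level where each query excludes few shortcuts, while the unread distances of the first metric can still be large.

We begin with a lower bound for constructing a bisection with no restriction on memory.

**Proposition 1.** *Let $n=4m$. If a deterministic algorithm makes at most $\beta\binom n2$ queries, then on some metric with distances in $\{1,2,3\}$ its bisection costs at least*
$$\frac{5}{3+2\beta+4/n}\ \mathrm{OPT}.$$

**Proof:** Answer 2 to every query, and let $(A,B)$ be the output. Split $A$ into halves $A_L,A_R$ and $B$ into halves $B_L,B_R$. Put $L=A_L\cup B_L$ and $R=A_R\cup B_R$. Call the pairs in $A_L\times A_R$ and $B_L\times B_R$ *short*, and those in $A_L\times B_L$ and $A_R\times B_R$ *long*. Let $Q_1$ and $Q_3$ count the queried short and long pairs. Under independent random splits, each pair is short or long with probability at most $m/(2m-1)$. So we can choose the splits with
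$$Q_1+Q_3\le \frac{m}{2m-1}\,\beta\binom n2\le 2m^2(2\beta+1/m).$$

Give length 1 to unqueried short pairs, length 3 to unqueried long pairs, and length 2 to the rest. Only a triangle with sides $1,1,3$ could violate the triangle inequality. There is none, since two points at distance 1 from a common point lie in the same quarter. Now
$$\frac{\mathrm{COST}(A,B)}{\mathrm{COST}(L,R)}=\frac{10m^2-Q_3}{6m^2+Q_1}\ge\frac{10m^2}{6m^2+Q_1+Q_3},$$
because the middle fraction is at least 1. ■

Thus a deterministic $(1+\epsilon)$-approximation must read a fraction $1-\frac52\epsilon-\frac2n$ of all distances. With unrestricted memory and $o(n^2)$ queries, the best ratio for constructing a bisection lies between $5/3$ and $7/4$. We do not close this gap.

## 2 Organization of the paper

Section 3 collects two lemmas. Section 4 treats algorithms which hold few points and proves Theorem 2. Section 5 proves Theorem 1.

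## 3 Preliminary results

For nonempty $S,T\subseteq V$, let $\bar d(S,T)$ be the average of $d$ over $S\times T$. We write $\bar d(u,T)$ when $S=\{u\}$.

**Lemma 1.** *For nonempty $S,T,U$ we have $\bar d(S,T)\le\bar d(S,U)+\bar d(U,T)$. Also $\mathrm{OPT}\le \frac{n}{4(n-1)}W$.*

**Proof:** The first statement is an average of triangle inequalities. For the second, a random bisection separates each pair with probability $n/(2(n-1))$, and the distances of all unordered pairs sum to $W/2$. ■

The next lemma replaces random sampling in our estimator. Put $z_+=\max(z,0)$.

**Lemma 2.** *For every $0<\eta<1$ there is $D$ such that, for all large even $n$, one can construct in deterministic polynomial time sets $\Gamma(v)\subseteq V$, $v\in V$, of size $D$ with the following property. If $f:V\to[0,\infty)$ is at most $\tau$ on at least $\eta n/4$ points, then*
$$\sum_{v}\Big(\min_{u\in\Gamma(v)}f(u)-\tau\Big)_+\le\eta\sum_v f(v).$$

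**Proof:** By [A21], for fixed $D\ge3$ and all large even $n$, one can construct in polynomial time a $D$-regular graph on $V$ whose nontrivial eigenvalues have absolute value at most $3\sqrt D$. Let $\Gamma(v)$ be the neighbourhood of $v$, and let $P$ be the adjacency matrix divided by $D$. For $T\subseteq V$,
$$\Big\|P\mathbf 1_T-\tfrac{|T|}{n}\mathbf 1\Big\|_2^2\le 9|T|/D .$$
If $|T|\le(1-\eta/4)n$, each $v$ with $\Gamma(v)\subseteq T$ contributes at least $\eta^2/16$ to the left side. For $D\ge144/\eta^3$ there are therefore at most $\eta|T|$ such $v$. Apply this to $T=\{f>z\}$ and integrate over $z\ge\tau$. ■

## 4 A Bounded Memory Case

In this section the points are presented in a fixed order, $p$ times over. The algorithm can pick up a point only when it is presented. It holds at most $s$ points at a time, and can query only pairs which it holds. The lower bound allows it unlimited memory for everything else.

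### 4.1 The Algorithm

Input: a metric space $(V,d)$ and an even integer $K$ with $100\le K\le n$.

1. Cut the input into consecutive groups of $K$ points. The last group may be smaller, and has even size.
2. In each group, query all distances and compute a perfect matching of minimum length.
3. Put one end of each matching edge in $A$ and the other in $B$.

This takes one pass, holds $K$ points and makes fewer than $Kn/2$ queries.

### 4.2 Analysis of Correctness

Let $N=n/2$, and let $r$ be the average length of the $N$ matching edges. Put
$$c=\bar d(A,B),\qquad \sigma=\tfrac12\big(\bar d(A,A)+\bar d(B,B)\big).$$
Going from $a\in A$ to $b\in B$ through the mate of $b$ shows that $c\le\bar d(A,A)+r$. By symmetry,
$$c\le\sigma+r. \tag{1}$$

**Lemma 3.** *Partition $V$ into two, three or four nonempty classes $C_i$, and choose nonempty sets $S_i\subseteq V$. Let $\Delta=\max_{i\ne j}\bar d(S_i,S_j)$. Then*
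$$r\le\frac1N\sum_i|C_i|\,\bar d(C_i,S_i)+\frac{8\Delta}{K}.$$

**Proof:** In each group, pair off points of the same class as long as possible. Such a pair $u,v\in C_i$ has length at most $\bar d(u,S_i)+\bar d(v,S_i)$. The remaining points form at most two pairs. Such a pair $u\in C_i$, $v\in C_j$ has length at most $\bar d(u,S_i)+\Delta+\bar d(v,S_j)$. The minimum matching is no longer than this one, and there are at most $4N/K$ groups. ■

First take the classes $A,B$, with $S_i=C_i$. Lemma 3 gives $r\le2\sigma+8c/K$, so $\sigma\ge(1-8/K)c/3$ by (1). Hence
$$W=2N^2(c+\sigma)\ge\tfrac83(1-2/K)\,\mathrm{COST}(A,B). \tag{2}$$

Next let $(L,R)$ be optimal and let $c^*=\bar d(L,R)$. Write $A_L=A\cap L$, and similarly $A_R,B_L,B_R$. Then $|A_L|=|B_R|=aN$ and $|A_R|=|B_L|=bN$, with $a+b=1$. We may assume $ab>0$. Put $t=2ab\le1/2$ and
$$x=\tfrac12\big(\bar d(A_L,A_R)+\bar d(B_L,B_R)\big),\qquad z=\tfrac12\big(\bar d(A_L,B_L)+\bar d(A_R,B_R)\big),$$
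$$Y=a^2\,\bar d(A_L,B_R)+b^2\,\bar d(A_R,B_L).$$
We have $c=tz+Y$ and $c^*=tx+Y$. By Lemma 1, both averages in $Y$ are at least $z-x$, so $Y\ge(1-t)(z-x)$. This gives $z-x\le c-tx$, and therefore
$$c^*=c-t(z-x)\ge(1-t)c+t^2x. \tag{3}$$

If $t\le3/7$, then $c^*\ge4c/7$. Otherwise $a,b>0.3$. Any two of the four classes are separated by $(A,B)$ or by $(L,R)$, so their average distance is at most $c/0.09<12c$. Apply Lemma 3 to these classes, with $S_i$ the other class on the same side of $(A,B)$. We get $r\le2x+96c/K$.

By Lemma 1, both $\bar d(A_L,A_L)$ and $\bar d(A_R,A_R)$ are at most $2\bar d(A_L,A_R)$, and likewise in $B$. Thus $\sigma\le(2-t)x$, and (1) yields $(1-96/K)c\le(4-t)x$. Substituting in (3),
$$c^*\ge\Big(1-\frac{96}K\Big)\Big(1-t+\frac{t^2}{4-t}\Big)c\ \ge\ \Big(1-\frac{96}K\Big)\frac47\,c, \tag{4}$$
since the second factor decreases on $[0,1/2]$. With $K$ a large multiple of $1/\epsilon$, inequalities (2) and (4) give the upper bounds of Theorem 2.

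### 4.3 Matching Lower Bounds

Let $n=4m$. Answer 2 to every query, and let $(A,B)$ be the output.

Suppose first that there are $o(n^2)$ queries. Give unqueried pairs length 1 inside $A$ or $B$, and length 3 across. There is no triangle with sides $1,1,3$, so this is a metric. It has $\mathrm{COST}(A,B)=(3/4-o(1))n^2$ and $W=(2+o(1))n^2$. Hence $3/8$ is optimal.

Suppose now that the algorithm makes $p$ passes and holds at most $s$ points. Slide a window of $2m$ consecutive points along the input order. The first and last windows together contain $2m$ points of $A$, and each step changes the count by at most one. So some window $L$ contains exactly $m$ points of $A$. Put $R=V\setminus L$. The four classes $A_L,A_R,B_L,B_R$ all have size $m$.

The presentation switches between $L$ and $R$ at most $2p$ times. Let $Z$ consist of the points held at these switches, so that $|Z|\le2ps$. If a point of $L$ and a point of $R$ are held together, the one picked up earlier was held through a switch. Thus every queried pair in $L\times R$ meets $Z$. Also, at most $psn$ distinct pairs are queried.

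Give length 2 to all queried pairs and all pairs meeting $Z$. For the other pairs of distinct points use the table:

| | $A_L$ | $A_R$ | $B_L$ | $B_R$ |
|---|---|---|---|---|
| $A_L$ | 2 | 1 | 4 | 3 |
| $A_R$ | 1 | 2 | 3 | 4 |
| $B_L$ | 4 | 3 | 2 | 1 |
| $B_R$ | 3 | 4 | 1 | 2 |

A triangle with all sides in $[2,4]$ needs no check. So let $d(u,v)=1$, say with $u\in A_L\setminus Z$ and $v\in A_R\setminus Z$. The distances from a third point to $u$ and $v$ are $(2,2)$ if it is in $Z$. Otherwise they are $(2,1)$, $(1,2)$, $(2\text{ or }4,\,3)$ or $(3,\,2\text{ or }4)$. They always differ by at most 1, so $d$ is a metric.

At most $3psn$ pairs deviate from the table. Therefore
$$\frac{\mathrm{COST}(A,B)}{\mathrm{COST}(L,R)}\ge\frac{14m^2-6psn}{8m^2+3psn}=\frac74-O\Big(\frac{ps}{n}\Big).$$
Theorem 2 is proved. ■

## 5 The Query Trade-off for the General Metric MIN-BISECTION

Fix $h\ge2$ and a small $\eta>0$, and let $n$ be large in terms of both. We give the estimator first, and then the adversary which matches it.

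### 5.1 The algorithm

1. Let $q=\lceil n^{1/h}\rceil$, so that $n\le q^h\le2n$. Give each word $a\in\{1,\dots,q\}^h$ an *owner* $\pi(a)\in V$, so that every point owns one or two words.
2. With $\Gamma$ as in Lemma 2, put $S(a)=\Gamma(\pi(a))\cup\{\pi(a)\}$.
3. For all words $a,b$ which differ in at most one position, query all pairs in $S(a)\times S(b)$.
4. Compute the shortest path distances $\hat d$ in the graph of queried pairs, and output
$$E=\frac{n}{4(n-1)}\sum_{u,v}\hat d(u,v).$$

There are at most $2n\cdot hq\cdot(D+1)^2=O(n^{1+1/h})$ queries, all fixed in advance.

### 5.2 The Analysis

Since $\hat d\ge d$, Lemma 1 gives $E\ge\mathrm{OPT}$. Let $(L,R)$ be optimal and let $x=\bar d(L,R)=4\,\mathrm{OPT}/n^2$.

**Lemma 4.** *The average of $\hat d$ over $V\times V$ is at most $(2h+\frac12+26h\eta)x$.*

The lemma gives $E\le\frac n{n-1}(2h+\frac12+26h\eta)\,\mathrm{OPT}$. This proves part 2 of Theorem 1, since instances of bounded size can be solved exactly.

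**Proof:** Put $f_R(u)=\bar d(u,R)$ and $f_L(u)=\bar d(u,L)$. Each of these functions satisfies $d(u,v)\le f(u)+f(v)$. The average of $f_R$ is $x$ on $L$ and at most $2x$ on $R$, hence at most $3x/2$ on $V$. By Markov's inequality on $L$, at least $\eta n/4$ points have $f_R\le\tau:=(1+\eta)x$. The same statements hold with $L$ and $R$ exchanged. So by Lemma 2 the function
$$g(w)=\big(\min_{\Gamma(w)}f_L-\tau\big)_++\big(\min_{\Gamma(w)}f_R-\tau\big)_+$$
satisfies $\sum_w g(w)\le3\eta nx$.

Fix one owned word for each point, and consider an ordered pair $(u,v)$. Take $f=f_R$ if $u\in L$, and $f=f_L$ otherwise. For $1\le k<h$, let $a_k$ consist of the first $k$ letters of the word of $v$, followed by the last $h-k$ letters of the word of $u$. Let $c_k$ minimize $f$ on $\Gamma(\pi(a_k))$. Consecutive terms of $u,c_1,\dots,c_{h-1},v$ are equal or form a queried pair. Hence
$$\hat d(u,v)\le f(u)+f(v)+2\sum_{k=1}^{h-1}\big(\tau+g(\pi(a_k))\big).$$

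Average this over $(u,v)$. The first term gives $x$ and the second at most $3x/2$. For fixed $k$, a word occurs as $a_k$ for at most $q^h\le2n$ pairs. So a point occurs as $\pi(a_k)$ for at most $4n$ pairs, and the average of $g(\pi(a_k))$ is at most $12\eta x$. The total is at most $\big(\frac52+2(h-1)(1+13\eta)\big)x$. ■

### 5.3 The adversary

Let $M=\lfloor\eta n^{1/(h-1)}\rfloor\ge2$, and note that $M^{h-1}\le\eta n$. Consider a deterministic algorithm which makes at most $Q\le\eta nM$ queries.

Fix a bisection $(L,R)$. Let $\chi(u,v)$ be 1 if it separates $u$ and $v$, and 0 otherwise. The adversary maintains an unweighted graph $H$ on $V$, initially empty. A vertex is *open* while its degree in $H$ is less than $M$. The graph $H^*$ consists of $H$ and all edges between open vertices.

A query $\{u,v\}$, $u\neq v$, is treated as follows.

1. Let $k=\min\{\mathrm{dist}_{H^*}(u,v),\,h-1\}$.
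2. If $k\le h-2$, add to $H$ the edges of a shortest $u$–$v$ path of $H^*$.
3. Answer $2k+\chi(u,v)$.

Open vertices are pairwise adjacent in $H^*$, so a shortest path has at most one edge between open vertices. Each query therefore adds at most one edge to $H$, and both its ends are open. It follows that all degrees stay at most $M$, and that at most $2Q/M\le2\eta n$ vertices cease to be open.

Over time $H$ only gains edges and $H^*$ only loses edges, and always $H\subseteq H^*$. Run the algorithm until it halts or has received $Q$ answers. From now on $H$ and $H^*$ denote the final graphs. For every queried pair, the number $k$ of step 1 satisfies
$$k=\min\{\mathrm{dist}_H(u,v),h-1\}=\min\{\mathrm{dist}_{H^*}(u,v),h-1\}. \tag{5}$$
Indeed, the last expression is at least $k$ by monotonicity. The middle one is at least the last, and is at most $k$ by step 2.

### 5.4 Two metrics with the same answers

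For $u\ne v$ put
$$d_0(u,v)=\begin{cases}2\min\{\mathrm{dist}_H(u,v),\,h-1\}&\text{if }\{u,v\}\text{ was queried},\\ 2\min\{\mathrm{dist}_H(u,v),\,h\}&\text{otherwise},\end{cases}$$
and let $d_0(u,u)=0$. Define $d^+=d_0+\chi$.

**Lemma 5.** *The function $d^+$ is a metric which agrees with all answers, and*
$$\mathrm{OPT}(d^+)\ge\big(2h+\tfrac12-16h\eta\big)n^2/4.$$

**Proof:** Agreement follows from (5). Since $\chi$ satisfies the triangle inequality, it suffices to check $d_0(u,v)\le d_0(u,w)+d_0(w,v)$ for distinct points. If a term on the right is at least $2h-2$, their sum is at least $2h$. Otherwise both terms equal twice the distance in $H$, and the inequality is inherited from $H$.

At most $\frac n2(M+\dots+M^{h-1})\le\eta n^2$ pairs are within distance $h-1$ in $H$, and at most $\eta n^2$ pairs were queried. All other pairs have $d_0=2h$. Every bisection therefore has $d_0$-cost at least $2h(n^2/4-2\eta n^2)$. If one of its sides has $j$ points in $L$, its $\chi$-cost is $j^2+(n/2-j)^2\ge n^2/8$. Adding the two bounds proves the lemma. ■

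Call a pair *blocked* if it can be written as $\{u',v'\}$ so that some queried pair $\{u,v\}$ satisfies
$$\mathrm{dist}_H(u,u')+\mathrm{dist}_H(v',v)\le h-2.$$
In particular, queried pairs are blocked. A *shortcut* is an unblocked pair of open vertices, one in $L$ and one in $R$. Give length 1 to the shortcuts and length $d^+$ to all other pairs. Let $d^-$ be the resulting shortest path metric. Both $d^-$ and $d^+$ have their nonzero values in $\{1,\dots,2h+1\}$.

**Lemma 6.** *The metric $d^-$ agrees with all answers, and*
$$\mathrm{OPT}(d^-)\le(1+10h^3\eta)\,n^2/4.$$

**Proof:** Let $\{u,v\}$ be queried. We must show that no path from $u$ to $v$ is shorter than the answer $2k+\chi(u,v)$. For paths without shortcuts this is Lemma 5.

Otherwise let $u'$ be the start of the first shortcut on the path, and $v'$ the end of the last. Put $i=\mathrm{dist}_H(u,u')$ and $j=\mathrm{dist}_H(v',v)$. The parts before $u'$ and after $v'$ have total length at least
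$$d^+(u,u')+d^+(v',v)\ge2\min\{i+j,\,h-1\}+\chi(u,u')+\chi(v',v). \tag{6}$$
We distinguish two cases.

(i) *The path has exactly one shortcut.* Its length is $1=\chi(u',v')$. It is not blocked, so $i+j\ge h-1$. By (6), the whole path has length at least $2(h-1)+\chi(u,v)\ge2k+\chi(u,v)$.

(ii) *The path has at least two shortcuts.* The part from $u'$ to $v'$ crosses $(L,R)$ at least twice, and the number of crossings has the parity of $\chi(u',v')$. So this part has length at least $2+\chi(u',v')$. By (6), the whole path has length at least $2\min\{i+j+1,h-1\}+\chi(u,v)$. Both $u'$ and $v'$ are open, so $\mathrm{dist}_{H^*}(u,v)\le i+j+1$. By (5), the length is again at least $2k+\chi(u,v)$.

It remains to bound the cost of $(L,R)$. At most $\eta n^2$ of its pairs contain a vertex which is not open. Each query blocks at most $\sum_{i+j\le h-2}M^{i+j}\le h^2M^{h-2}$ pairs, so at most $h^2\eta nM^{h-1}\le h^2\eta n^2$ pairs are blocked. These exceptional pairs have distance at most $2h+1$, and all other pairs in $L\times R$ have distance 1. The cost is thus at most
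$$n^2/4+2h(1+h^2)\eta n^2\le(1+10h^3\eta)\,n^2/4.$$
■

The algorithm receives the same answers on $d^+$ and $d^-$. As it makes at most $Q$ queries on either, it outputs the same number on both. If it is an $\alpha$-estimator, Lemmas 5 and 6 give
$$\alpha\ge\frac{\mathrm{OPT}(d^+)}{\mathrm{OPT}(d^-)}\ge\frac{2h+\frac12-16h\eta}{1+10h^3\eta}.$$
For $\eta$ small in terms of $h$ and $\epsilon$, this exceeds $2h+\frac12-\epsilon$. A $(2h+\frac12-\epsilon)$-estimator must therefore make more than $\eta nM=\Omega(n^{1+1/(h-1)})$ queries. Theorem 1 is proved. ■
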